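\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\es}{\epsilon_{stat}}
\newcommand{\ec}{\epsilon_{comp}}

\title{A short convergence proof for over-parameterized matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhuo, Kwon, Ho and Caramanis that Factorized
Gradient Descent (FGD), run with an over-specified rank $k$, recovers a low
rank $d\times d$ matrix from $n$ noisy measurements up to the spectral norm
error $\tilde{\mathcal O}(\sigma\sqrt{d/n})$. We derive it from one identity,
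obtained by completing a square in the update of $F_tF_t^\top$. The identity
gives two scalar inequalities, and an induction and a net on the sphere finish
the proof. The theorem is false as originally printed, so we prove a corrected
statement and show by counterexamples that none of the corrections can be
dropped. In particular, FGD can diverge from an admissible initial point when
$n\ll k^2d$. The basin of attraction, the step size, the final error and the
number of iterations needed to reach it are unchanged.
\end{abstract}

\section{Introduction}

In low rank matrix sensing one observes $n$ i.i.d.\ pairs $(A_i,y_i)$ with
$y_i=\langle A_i,X^*\rangle+\epsilon_i$. The unknown $X^*\in\R^{d\times d}$ is
symmetric and of rank $r$, or nearly so, and $A_i$ is a random symmetric
matrix. The noise $\epsilon_i$ is independent of $A_i$, centered, and
sub-Gaussian with variance proxy $\sigma^2$. Factorized Gradient Descent (FGD)
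chooses a rank $k\ge r$ and minimizes
$\frac1{4n}\sum_i(y_i-\langle A_i,FF^\top\rangle)^2$ over $F\in\R^{d\times k}$
by the iteration
\begin{equation}\label{eq:fgd}
F_{t+1}=(I-\eta G_t)F_t,\qquad
G_t=\frac1n\sum_{i=1}^n\big(\langle A_i,F_tF_t^\top\rangle-y_i\big)A_i .
\end{equation}

When $k>r$ the Hessian at the solution is degenerate, and arguments based on
local strong convexity do not apply. The main theorem of
\citet{zhuo}\footnote{All our references to statements in that paper concern
the arXiv version of February 2021.} says that FGD still reaches the
statistical error, at a sub-linear rate. Its proof splits the error into three
blocks and establishes eight inequalities for the population update. It then
expands the finite sample update into twenty-one terms, and ends with a
localization argument over epochs. This suggests a question:

\emph{Can the population dynamics and the sampling error be handled in a single
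calculation?}

\vspace{0.5em}\noindent\textbf{Contribution.}
We show that they can. The identity~\eqref{eq:square} below describes the
finite sample update exactly, and controls both the fast and the slow part of
the error. The resulting proof has no separate population analysis, no epochs
and no restricted isometry theorem. It uses only the scalar Bernstein
inequality and a net on the unit sphere.

We do not prove the original statement word for word, because it is false. Its
sample size must be quadratic in $k$, a tail of high rank in $X^*$ needs a
Frobenius bound, and its claim about the initial linear phase needs a different
accuracy and waiting time. Theorem~\ref{thm:main} makes these corrections, and
Proposition~\ref{prop:counter} gives a counterexample for each.

\subsection{Related Work}

\paragraph{Works on FGD with an over-specified rank.}
We take the decomposition of $F_t$ along the eigenspaces of $X^*$, and the
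comparison with the recursion $u\mapsto u-\eta u^2/2$, from \citet{zhuo}. A
related decomposition appears in \citet{li}. \citet{ding} adapt the three-block
analysis to a robust loss, and \citet{mohammadi} prove the $1/t$ decay of the
redundant block for the population gradient flow.

The closest later work is \citet{chen}, who prove an asymmetric analogue for
targets of exact rank, also with a sample size quadratic in $k$. They already
use one uniform concentration event, sort the blocks into a fast and a slow
group, and obtain an error bound of the shape used in Lemma~\ref{lem:conv}.
\citet{chenzhang} extend this to tensors through a deterministic theorem. Both
papers first derive population recursions block by block and then perturb each
block. Our identity removes those two steps in the symmetric problem. It is a
matrix form of the familiar way to absorb the error in an inexact gradient
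step.

\paragraph{Works on uniform concentration.}
Bounding the spectral norm of the sampling error by a nuclear norm is a device
of \citet{li} and \citet{ss}. \citet[Theorem~3.1]{sz} show that the uniform
deviation over rank $k$ matrices of unit spectral norm is at least of order
$k\sqrt{d/n}$. This is incompatible with Lemma~5 of \citet{zhuo}, which asserts
$\sqrt{kd\log d/n}$. We use the idea of their lower bound to construct an
initial point from which FGD diverges.

\subsection{Motivating Calculation}

Let $d=k=1$ and $X^*=0$. Write $x=F_t^2$ and $g=G_t=x+\xi$, so that $\xi$ is
the sampling error. If $\eta x\le1$, the next iterate satisfies
\[
x(1-\eta g)^2\le x-2\eta xg+\eta g^2=x-\eta x^2+\eta\xi^2 .
\]
So $x$ decays like $1/(\eta t)$ until it is comparable to $|\xi|$. The same
calculation works for matrices that do not commute.

\subsection{Organization}

Section~\ref{sec:main} states the theorem and compares it with the original.
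Section~\ref{sec:proof} deduces it from three lemmas, which are proved in
Appendices~\ref{app:det} and~\ref{app:conc}. Section~\ref{sec:disc} describes
what is left open. The counterexamples are in Appendix~\ref{app:counter} and
play no role in the proof of the theorem.

\subsection{Notations}

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$, and $\preceq$ is the semidefinite order. We assume $d\ge2$. The
symbols $\mathcal O$ and $\gtrsim$ hide universal constants, and $f\ll g$ means
$f/g\to0$ as $d\to\infty$. A centered variable $\xi$ has variance proxy $s^2$
if $\mathbb E e^{\lambda\xi}\le e^{s^2\lambda^2/2}$ for all real $\lambda$.

\begin{definition}\label{def:sensing}
\textbf{(Sub-Gaussian sensing matrix.)} This is a symmetric random matrix $A$
whose entries on and above the diagonal are independent and centered with
variance proxy $1$, and which satisfies $\mathbb E[\langle A,Z\rangle A]=Z$ for
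all symmetric $Z$.
\end{definition}

The last identity is the normalization used in Section~3.1 of \citet{zhuo}. It
says that the variances are $1$ on the diagonal and $1/2$ off it. Without a
normalization, $A=0$ would qualify.

\section{Main Result}\label{sec:main}

Write the eigen-decomposition of the target as
\[
X^*=UD_S^*U^\top+VD_T^*V^\top ,
\]
where $[U\;V]$ is orthogonal and $D_S^*$ holds the $r$ leading eigenvalues
$\sigma_1\ge\dots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$,
$S_t=U^\top F_t$ and $T_t=V^\top F_t$. The error of the signal blocks and the
two accuracy levels of \citet{zhuo} are
\[
m_t=\max\big\{\|S_tS_t^\top-D_S^*\|,\|S_tT_t^\top\|\big\},\quad
\ec=\kappa\sigma_r\sqrt{\frac{kd\log d}{n}},\quad
\es=\kappa\sigma\sqrt{\frac{d\log d}{n}} .
\]

\begin{assumption}\label{ass:init}
\textbf{(Initialization.)} $\|F_0F_0^\top-X^*\|\le0.07\,\sigma_r$.
\end{assumption}

\begin{theorem}\label{thm:main}
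\textbf{(Main result.)} There are universal constants $C_1$ and $C$ with the
following property. Suppose that
\begin{enumerate}
\item[(1)] $\|D_T^*\|\le\sigma\sqrt{d\log d/n}$ and
$\|D_T^*\|_F\le\sigma\sqrt{\log d}$;
\item[(2)] $n\ge C_1\kappa^2d\,\max\{k^2,\ (\sigma/\sigma_r)^2\log d\}$;
\item[(3)] $\eta=1/(100\sigma_1)$, and the $A_i$ are sub-Gaussian sensing
matrices.
\end{enumerate}
Then, with probability at least $1-4e^{-d}$, the following holds for every
$F_0$ satisfying Assumption~\ref{ass:init}.
\begin{enumerate}
\item[(a)] For all
$t\ge200\kappa\max\{\log(\sigma_r/\ec),\sqrt{k/\log d}\}$, we have
$m_t\le C(\ec+\es)$.
\item[(b)] For all $t\ge1$,
\[
\max\big\{m_t,\ \|T_tT_t^\top-D_T^*\|,\ \|F_tF_t^\top-X^*\|\big\}
\le C\max\{\sigma_1/t,\ \es\}.
\]
In particular, these errors are at most $C\es$ for all $t\ge\sigma_1/\es$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Three remarks relate the statement to
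Theorem~1 of \citet{zhuo}.

\vspace{0.5em}\noindent\textit{(1) Part (b) contains the original conclusion.}
If $X^*$ has rank $r$, the error matrix has rank at most $2k$. Hence
$\|F_tF_t^\top-X^*\|_F^2=\mathcal O(\kappa^2\sigma^2kd\log d/n)$ for
$t\ge\sigma_1/\es$. For $\sigma=0$, part (b) gives exact recovery at the rate
$1/t$.

\vspace{0.5em}\noindent\textit{(2) The hypotheses differ in two places.}
The original has no Frobenius bound in (1), and its sample size condition is
\begin{equation}\label{eq:printed}
n>C_1k\kappa^2d\log^3d\cdot\max\{1,\sigma^2/\sigma_r^2\}.
\end{equation}
The Frobenius bound follows from the spectral one if $D_T^*$ has rank at most
$n/d$, for example if $X^*$ has rank at most $k$.
Condition~\eqref{eq:printed} implies (2) if $k\le\log^3d$. When both hold, (b)
is proved under the original hypotheses.

\vspace{0.5em}\noindent\textit{(3) Part (a) differs in accuracy and waiting
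time.} The original asserts $m_t<C\ec$ for
$t>\lceil2\log(\sigma_r/\ec)\rceil$. The added term $\es$ is at most $\ec$
unless $\sigma>\sqrt k\,\sigma_r$.

\subsection{Necessity of the corrections}

\begin{proposition}\label{prop:counter}
For each item below there is a sequence of Gaussian instances, with
$d\to\infty$, that satisfies all hypotheses of Theorem~1 of \citet{zhuo} and
has the stated behavior with probability tending to one.
\begin{enumerate}
\item[(i)] \textbf{Sample size.} $X^*$ has rank one and $\|F_t\|_F\to\infty$ as
$t\to\infty$. Here $k\le d/4$ and $n$ are arbitrary subject to
$kd\log^3d\ll n\ll k^2d$.
\item[(ii)] \textbf{Tail.} $k=2$, $D_T^*$ has full rank, and
$\limsup_tm_t\gg\es$.
\item[(iii)] \textbf{Accuracy in (a).} $k=2$, $X^*$ has rank one, and
$\limsup_tm_t\gg\ec$.
\item[(iv)] \textbf{The factor $\kappa$ in (a).} $k=3$, $\kappa=d$ and
$\es\le\ec=\sigma_r\sqrt{3\log d/d}$, but $m_t\ge0.04\,\sigma_r$ for all
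$t\le\kappa$.
\item[(v)] \textbf{The term $\sqrt{k/\log d}$ in (a).} $\kappa=1$,
$k=\lfloor d/4\rfloor$, $n=d^{10}$, and
$m_t+m_{t+1}\gtrsim t^{-1}\sqrt{k/\log d}\,(\ec+\es)$ for $1\le t\le\sqrt d$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. In (ii)--(iv) the initial point is
deterministic. In (i) and (v) it depends on the data. The original theorem
allows this, since it asks only for Assumption~\ref{ass:init}, and the spectral
initialization suggested there also depends on the data.

\section{Proof of the main result}\label{sec:proof}

We measure the error against the rank $r$ part of the target and treat the tail
as noise. Let
\[
X_r=UD_S^*U^\top,\quad N=X^*-X_r,\quad X_t=F_tF_t^\top,\quad
E_t=X_t-X_r,\quad \Delta_t=G_t-E_t .
\]
(The subscript $r$ always refers to the target and never to an iterate.) We
follow two numbers,
\[
a_t=\|E_tU\|\qquad\text{and}\qquad b_t=\|V^\top X_tV\|=\|T_tT_t^\top\| .
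\]
In the basis $[U\;V]$, the matrix $E_t$ has diagonal blocks
$S_tS_t^\top-D_S^*$ and $T_tT_t^\top$, and off-diagonal block $S_tT_t^\top$.
Bounding its diagonal and off-diagonal parts separately gives
\begin{equation}\label{eq:blocks}
m_t\le a_t\le2m_t,\qquad
\max\{a_t,b_t\}\le\|E_t\|\le2\max\{a_t,b_t\}.
\end{equation}

\subsection{Deterministic analysis}

Throughout, $\eta=1/(100\sigma_1)$. By~\eqref{eq:fgd},
$X_{t+1}=X_t-\eta(G_tX_t+X_tG_t)+\eta^2G_tX_tG_t$. Substitute
$G_tX_t+X_tG_t=X_t^2+G_t^2-(X_t-G_t)^2$ and $X_t-G_t=X_r-\Delta_t$. The result
is
\begin{equation}\label{eq:square}
\boxed{\;X_{t+1}=X_t-\eta X_t^2+\eta(X_r-\Delta_t)^2
-\eta\,G_t(I-\eta X_t)G_t\;}
\end{equation}
On the kernel of $X_r$, the sampling error increases the iterate only through
$\Delta_t^2$, because the last term has a favorable sign. On the range of
$X_r$, the difference $X_t^2-X_r^2$ produces a linear contraction.

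\begin{lemma}\label{lem:step}
\textbf{(One iteration.)} If $\|E_t\|\le\sigma_r/5$ and
$\|\Delta_t\|\le\sigma_r/20$, then
\[
a_{t+1}\le\big(1-\tfrac34\eta\sigma_r\big)a_t+3\eta\sigma_1\|\Delta_t\|,
\qquad
b_{t+1}\le b_t-\eta b_t^2+\eta\|\Delta_t\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:conv}
\textbf{(All iterations.)} Let $0\le\delta\le1/(80\kappa)$ and
$0\le\nu\le\sigma_r/(400\kappa)$. Suppose that $\|E_0\|\le\sigma_r/10$ and that
$\|\Delta_t\|\le\delta\|E_t\|+\nu$ for all $t$. Define
\[
u_t=\max\Big\{\frac1{10/\sigma_r+\eta t/2},\ 40\kappa\nu\Big\},
\qquad w_t=2\delta u_t+\nu .
\]
Then for every $t\ge0$ the hypotheses of Lemma~\ref{lem:step} hold, and
\[
\max\{a_t,b_t\}\le u_t,\qquad
a_t\le\big(1-\tfrac34\eta\sigma_r\big)^ta_0+6\kappa w_t .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:det}.

\subsection{Finite sample analysis}

Since $y_i=\langle A_i,X_r\rangle+\zeta_i$ with
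$\zeta_i=\epsilon_i+\langle A_i,N\rangle$, we have
\begin{equation}\label{eq:delta}
\Delta_t=\Rop(E_t)-W,\qquad
\Rop(Z)=\frac1n\sum_{i=1}^n\langle A_i,Z\rangle A_i-Z,\qquad
W=\frac1n\sum_{i=1}^n\zeta_iA_i .
\end{equation}

\begin{lemma}\label{lem:conc}
\textbf{(Concentration.)} There is a universal constant $C_0\ge1$ such that,
for $n\ge d$ and with probability at least $1-4e^{-d}$,
\[
\|\Rop(Z)\|\le C_0\sqrt{d/n}\,\|Z\|_*\ \text{ for all symmetric }Z,
\qquad
\|W-N\|\le C_0\sqrt{d/n}\,(\sigma+\|N\|_F).
\]
\end{lemma}

The proof is in Appendix~\ref{app:conc}. The first bound is homogeneous in $Z$,
so one event serves all iterations and all initial points.

\subsection{Proof of the main theorem}

Take $C_1=(1600C_0)^2$ and work on the event of Lemma~\ref{lem:conc}. The rank
of $E_t$ is at most $2k$, so $\|E_t\|_*\le2k\|E_t\|$. By~\eqref{eq:delta} and
hypothesis (1), $\|\Delta_t\|\le\delta\|E_t\|+\nu$ with
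\[
\delta=2C_0k\sqrt{d/n},\qquad
\nu=4C_0\sigma\sqrt{d\log d/n}=4C_0\es/\kappa .
\]
Hypothesis (2) gives $\delta\le1/(80\kappa)$ and
$\nu\le\sigma_r/(400\kappa)$. Also $\|N\|\le\nu$, so
$\|E_0\|\le0.07\sigma_r+\nu\le\sigma_r/10$. Hence Lemma~\ref{lem:conv} applies,
and
\[
u_t\le\max\{200\sigma_1/t,\ 40\kappa\nu\}.
\]
By~\eqref{eq:blocks}, each error in (b) is at most $2u_t+\|N\|\le3u_t$. This
proves (b).

The second bound of Lemma~\ref{lem:conv}, together with
$\kappa\delta\le1/80$, gives
\[
m_t\le\sigma_re^{-t/(200\kappa)}
+12\kappa\delta\sigma_r\cdot\frac{200\kappa}{t}+12\kappa\nu .
\]
Here $\kappa\delta\sigma_r=2C_0\sqrt{k/\log d}\;\ec$. For $t$ as in (a), the
three terms are therefore at most $\ec$, $24C_0\ec$ and $48C_0\es$. This proves
(a). \qed

\section{Discussion}\label{sec:disc}

The local convergence of over-parameterized FGD reduces to the two inequalities
of Lemma~\ref{lem:step}, and both are read off from~\eqref{eq:square}. We close
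with two questions.

\vspace{0.5em}\noindent\textbf{Are the logarithms needed?}
Not for part (b) when $X^*$ has rank exactly $r$. Then $N=0$, and the same
proof with $\nu=C_0\sigma\sqrt{d/n}$ removes $\log d$ from both hypothesis (2)
and $\es$.

\vspace{0.5em}\noindent\textbf{Is a sample size linear in $k$ enough when $F_0$
is independent of the data?}
We neither prove nor refute this variant for $k\gg\log^3d$. The argument of
\citet{zhuo} does not settle it either, since it relies on their Lemma~5.
Our deterministic analysis is not the obstacle: if their
inequality~(5) held along the trajectory, Lemma~\ref{lem:conv} would apply with
$\delta=\mathcal O(\sqrt{kd\log d/n})$ and give (b) under~\eqref{eq:printed}.
For $k=r$ and Gaussian measurements, \citet{sz} obtain bounds of this kind by
decoupling the trajectory from the data.

\appendix

\section{Proofs for the deterministic analysis}\label{app:det}

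\subsection{Proof of Lemma~\ref{lem:step}}

We omit the subscript $t$. The hypotheses give $\|G\|\le\sigma_r/4$ and
$0\preceq\eta X\preceq\frac12I$.

\paragraph{The bound on $b_{t+1}$.}
Let $v$ be a unit vector in the range of $V$, and let $q=v^\top Xv\le b$. We
have $X_rv=0$, $\|Xv\|\ge q$ and $G(I-\eta X)G\succeq0$. So~\eqref{eq:square}
gives
\[
0\le v^\top X_{t+1}v\le q-\eta q^2+\eta\|\Delta v\|^2
\le b-\eta b^2+\eta\|\Delta\|^2,
\]
because $q-\eta q^2$ is increasing for $q\le1/(2\eta)$. Now maximize over $v$.

\paragraph{The bound on $a_{t+1}$.}
Subtract $X_r$ from~\eqref{eq:square} and multiply by $U$ on the right. Using
$X^2-X_r^2=XE+EX_r$ and $X_rU=UD_S^*$, we get
\begin{equation}\label{eq:EU}
\begin{split}
E_{t+1}U={}&\big(\tfrac12I-\eta X\big)EU+EU\big(\tfrac12I-\eta D_S^*\big)\\
&+\eta\big(\Delta^2-X_r\Delta-\Delta X_r\big)U
-\eta\,G(I-\eta X)(EU+\Delta U).
\end{split}
\end{equation}
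The four terms have norms at most
\[
\tfrac12a,\qquad\big(\tfrac12-\eta\sigma_r\big)a,\qquad
\eta\big(\tfrac1{20}\sigma_r+2\sigma_1\big)\|\Delta\|,\qquad
\tfrac14\eta\sigma_r(a+\|\Delta\|).
\]
Adding them proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:conv}}

The definitions, and the inequality $1/(1+x)\ge1-x$, give
\[
u_t\le u_0=\frac{\sigma_r}{10},\qquad w_t\le\frac{u_t}{20\kappa},\qquad
u_{t+1}\ge u_t-\frac\eta2u_t^2 .
\]
We prove $\max\{a_t,b_t\}\le u_t$ by induction. The case $t=0$ follows
from~\eqref{eq:blocks}. If it holds at time $t$, then
$\|E_t\|\le2u_t\le\sigma_r/5$ and $\|\Delta_t\|\le w_t\le\sigma_r/20$. So
Lemma~\ref{lem:step} applies and yields
\[
a_{t+1}\le u_t-\big(\tfrac34-\tfrac3{20}\big)\eta\sigma_ru_t,\qquad
b_{t+1}\le u_t-\big(1-\tfrac1{400}\big)\eta u_t^2 .
\]
Both bounds are at most $u_t-\frac\eta2u_t^2\le u_{t+1}$, which completes the
induction.

For the last claim, $u_{t+1}\ge(1-\frac14\eta\sigma_r)u_t$ implies
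$w_{t+1}\ge(1-\frac14\eta\sigma_r)w_t$. Since $\sigma_1=\kappa\sigma_r$ and
$\|\Delta_t\|\le w_t$, Lemma~\ref{lem:step} gives
\[
a_{t+1}-6\kappa w_{t+1}\le\big(1-\tfrac34\eta\sigma_r\big)(a_t-6\kappa w_t).
\]
Iterating this inequality finishes the proof. \qed

\section{Concentration bounds}\label{app:conc}

We use two textbook facts \citep[Sections~2.7, 2.8, 4.2 and~4.4]{vershynin}.

\emph{Nets.} There is a set $\mathcal N$ of at most $9^d$ unit vectors such
that $\|M\|\le2\max_{y\in\mathcal N}|y^\top My|$ for every symmetric
$M\in\R^{d\times d}$.

\emph{Bernstein's inequality for products.} Let $(\xi_i,\xi_i')$ be i.i.d.\
pairs of centered variables with variance proxies $s^2$ and $s'^2$, possibly
dependent within a pair. For a universal $c>0$ and all $h\ge0$,
\[
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\xi_i'-\mathbb E\xi_1\xi_1'\Big|
>hss'\Big)\le2e^{-cn\min\{h,h^2\}} .
\]

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
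Take $K=\max\{1,6/c\}$ and $h=K\sqrt{d/n}$. As $n\ge d$, the probability above
is at most $2e^{-6d}$. For symmetric $Z$, the variable $\langle A_i,Z\rangle$
has variance proxy $2\|Z\|_F^2$. Hence $\zeta_i$ has variance proxy
$2(\sigma+\|N\|_F)^2$. Apply the inequality to the pairs
$(y^\top A_iy,\,z^\top A_iz)$ and $(\zeta_i,\,y^\top A_iy)$ for
$y,z\in\mathcal N$, computing the means from Definition~\ref{def:sensing}.
Outside an event of probability $2(81^d+9^d)e^{-6d}\le4e^{-d}$,
\[
|z^\top\Rop(yy^\top)z|\le2h,\qquad
|y^\top(W-N)y|\le2h(\sigma+\|N\|_F)\qquad\text{for all }y,z\in\mathcal N .
\]
The second inequality gives $\|W-N\|\le4h(\sigma+\|N\|_F)$. Next, we have
$y^\top\Rop(xx^\top)y=x^\top\Rop(yy^\top)x$, so for every unit vector $x$,
\[
\|\Rop(xx^\top)\|\le2\max_{y\in\mathcal N}\|\Rop(yy^\top)\|\le8h .
\]
Summing over the eigen-decomposition of $Z$ gives $\|\Rop(Z)\|\le8h\|Z\|_*$.
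Take $C_0=8K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In all examples the $A_i$ have Gaussian entries, the $\epsilon_i$ are Gaussian
with variance $\sigma^2$, and $\sigma_r=1$. We take $d$ large and work on the
event of Lemma~\ref{lem:conc}. Statements about random quantities hold with
probability tending to one. The original hypotheses are
Assumption~\ref{ass:init}, condition~\eqref{eq:printed}, hypothesis (3) and
$\|D_T^*\|<\sigma\sqrt{d\log d/n}$. They can be read off from the parameters of
each example.

Except in (iv), $X_r=ee^\top$, where $e$ is the first basis vector. Thus
$\kappa=1$ and $\eta=1/100$. Suppose that Lemma~\ref{lem:step} applies at time
$t$. The third term of~\eqref{eq:EU} is then
$-\eta(I+ee^\top-\Delta_t)\Delta_te$, whose norm is at least
$0.95\eta\|\Delta_te\|$. The other three terms have total norm at most
$a_t+\frac14\eta\|\Delta_te\|$. Therefore
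\begin{equation}\label{eq:lower}
\|\Delta_te\|\le150(a_t+a_{t+1})\le300(m_t+m_{t+1}).
\end{equation}

\paragraph{Proof of (i).}
Let $X^*=ee^\top$, $\sigma=1$ and $\lambda=k\sqrt{d/n}$. Conditionally on the
entries $(A_i)_{11}$, the matrix
$V^\top\Rop(ee^\top)V=\frac1n\sum_i(A_i)_{11}V^\top A_iV$ is a Gaussian sensing
matrix of order $d-1$ multiplied by
$\frac1n(\sum_i(A_i)_{11}^2)^{1/2}=(1+o(1))n^{-1/2}$. By Wigner's semicircle
law, its top $d/4$ eigenvalues are $\gtrsim\sqrt{d/n}$. Let $Q$ be $V$ times
the matrix of its top $k-1$ eigenvectors, and set
\[
P=QQ^\top,\qquad F_0=[\,e\;\;\sqrt{0.07}\,Q\,].
\]
Then $E_0=0.07P$, so Assumption~\ref{ass:init} holds, and
\begin{equation}\label{eq:aligned}
e^\top\Rop(P)e=\langle\Rop(ee^\top),P\rangle\gtrsim\lambda .
\end{equation}
This is the lower bound of \citet{sz}. In (i) we have $\lambda\to\infty$ and
$\|W\|\to0$. Since $(F_1)_{11}=1-\eta\,e^\top\Delta_0e$, it follows that
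$\|F_1\|\gtrsim\lambda$.

Suppose that $\|F_t\|_F^2\le1000k$ for all $t$. Then $\|E_t\|_*\le1000k+1$, so
$\|\Delta_t\|=\mathcal O(\lambda)$ by Lemma~\ref{lem:conc}. From
$F_{t+1}=(I-\eta X_t)F_t+\eta(X_r-\Delta_t)F_t$ we obtain
\[
\|F_{t+1}\|\ge\big(\eta\|F_t\|^2-\mathcal O(\lambda)\big)\|F_t\| .
\]
So $\|F_t\|$ at least doubles at each step from $t=1$ on, a contradiction.

Hence $\phi_t:=\|F_t\|_F$ satisfies $\phi_t^2>1000k$ for some $t$. For
$n\gg kd$, the restricted isometry theorem \citep[Theorem~2.3]{candes} gives
$\frac1n\sum_i\langle A_i,Z\rangle^2\ge\frac12\|Z\|_F^2$ for all symmetric $Z$
of rank at most $k$. Also $\frac1n\sum_iy_iA_i=ee^\top+\Rop(ee^\top)+W$ has norm
at most $2$, and $\|X_t\|_F^2\ge\phi_t^4/k$. Thus
\[
\phi_t\phi_{t+1}\ge-\langle F_t,F_{t+1}\rangle
=\eta\langle G_t,X_t\rangle-\phi_t^2
\ge\eta\Big(\frac{\phi_t^4}{2k}-2\phi_t^2\Big)-\phi_t^2\ge2\phi_t^2 .
\]
From this time on, $\phi_t$ at least doubles at each step.

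\paragraph{Proof of (ii) and (iii).}
Let $F_0=[\,e\;\;0\,]$ and $N=\tau(I-ee^\top)$, with the parameters
\[
\text{(ii)}\quad n=\lceil d^{3/2}\rceil,\ \ \sigma=1/d,\ \
\tau=\sigma\sqrt{d/n};
\qquad\quad
\text{(iii)}\quad n=d^4,\ \ \sigma=d,\ \ \tau=0 .
\]
The variables $\zeta_i$ are Gaussian with variance $s^2=\sigma^2+(d-1)\tau^2$,
and they are independent of the columns $A_ie$. Conditioning on them shows that
$\|We\|\ge\frac12s\sqrt{d/n}$. Lemma~\ref{lem:conv} applies with
$\delta=4C_0\sqrt{d/n}$ and $\nu=3C_0s\sqrt{d/n}$, both of which tend to zero.
For large $t$ it gives $\|E_t\|\le80\nu$, so
$\|\Delta_te\|\ge\|We\|-80\delta\nu$. By~\eqref{eq:lower},
\[
\limsup_tm_t\gtrsim s\sqrt{d/n}.
\]
In (ii), $s\gtrsim\sigma d^{1/4}$, so the right side is $\gg\es$. In (iii) it
equals $d^{-1/2}$, whereas $\ec=d^{-3/2}\sqrt{2\log d}$.

\paragraph{Proof of (iv).}
Let $X^*=\operatorname{diag}(d,1,0,\dots,0)$,
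$X_0=\operatorname{diag}(d,1.05,0,\dots,0)$, $n=d^4$ and $\sigma=1$. As in the
proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:conv} applies. So
$\|G_t\|\le1/4$ and $\|X_te_2\|\le6/5$ for all $t$, where $e_2$ is the second
basis vector. Therefore
\[
(X_{t+1})_{22}\ge(X_t)_{22}-2\eta\langle G_te_2,X_te_2\rangle
\ge(X_t)_{22}-\eta .
\]
Since $\eta=1/(100d)$, we get $m_t\ge(X_t)_{22}-1\ge0.04$ for $t\le d$.

\paragraph{Proof of (v).}
Use the target, noise level and initial point of (i), now with
$k=\lfloor d/4\rfloor$ and $n=d^{10}$. Then~\eqref{eq:aligned} holds and
$\lambda\le d^{-7/2}$. Lemma~\ref{lem:conv} applies with
$\delta,\nu=\mathcal O(\lambda)$ and $a_0=0$, so $a_t$ and $\|\Delta_t\|$ are
$\mathcal O(\lambda)$ for all $t$. Put $B_t=VT_tT_t^\top V^\top$. Both $E_t$
and $G_t$ are within $\mathcal O(\lambda)$ of $B_t$ in spectral norm, and
$B_te=0$. Hence~\eqref{eq:fgd} gives
\[
\|B_{t+1}-p(B_t)\|=\mathcal O(\lambda),\qquad p(x)=x(1-\eta x)^2 .
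\]
The function $p$ is $1$-Lipschitz on $[0,1]$. It is then also $1$-Lipschitz in
Frobenius norm on symmetric matrices with spectrum in $[0,1]$, because
$\|B-B'\|_F^2=\sum_{i,j}(\mu_i-\mu_j')^2\langle x_i,x_j'\rangle^2$ in terms of
the eigenpairs of $B$ and $B'$.

Let $\beta_0=0.07$ and $\beta_{t+1}=p(\beta_t)$. Then
$1/\beta_{t+1}\le1/\beta_t+3\eta$, so $\beta_t\gtrsim1/t$ for $t\ge1$. By
induction, $\|B_t-\beta_tP\|_F=\mathcal O(t\sqrt d\,\lambda)$. Thus
$\|E_t-\beta_tP\|_*=\mathcal O(td\lambda)\le1$ for $1\le t\le\sqrt d$. For such
$t$, Lemma~\ref{lem:conc} and~\eqref{eq:aligned} give
\[
e^\top\Delta_te\ge\beta_t\,e^\top\Rop(P)e-2C_0\sqrt{d/n}\gtrsim\lambda/t .
\]
Finally, $\lambda=\sqrt{k/\log d}\;\ec$ and $\es\le\ec$, so the claim follows
from~\eqref{eq:lower}. \qed

\begin{thebibliography}{10}

\bibitem[Cand\`es and Plan(2011)]{candes}
E.~J. Cand\`es and Y.~Plan.
\newblock Tight oracle inequalities for low-rank matrix recovery from a minimal
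number of noisy random measurements.
\newblock \emph{IEEE Transactions on Information Theory}, 57(4):2342--2359,
2011.

\bibitem[Chen et~al.(2026)Chen, Zhang, and Zhang]{chen}
Y.~Chen, J.~Zhang, and L.~Zhang.
\newblock Convergence rates of factorized gradient descent for
overparameterized asymmetric matrix sensing with balancing regularization.
\newblock arXiv:2610.19477, 2026.

\bibitem[Chen and Zhang(2026)]{chenzhang}
Y.~Chen and L.~Zhang.
\newblock Local convergence rate of factorized gradient descent for
overparameterized low-tubal-rank tensor sensing.
\newblock arXiv:2612.16667, 2026.

\bibitem[Ding et~al.(2021)Ding, Jiang, Chen, Qu, and Zhu]{ding}
L.~Ding, L.~Jiang, Y.~Chen, Q.~Qu, and Z.~Zhu.
\newblock Rank overspecified robust matrix recovery: Subgradient method and
exact recovery.
\newblock arXiv:2109.11154, 2021.

\bibitem[Li et~al.(2018)Li, Ma, and Zhang]{li}
Y.~Li, T.~Ma, and H.~Zhang.
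\newblock Algorithmic regularization in over-parameterized matrix sensing and
neural networks with quadratic activations.
\newblock In \emph{Conference on Learning Theory}, pages 2--47, 2018.

\bibitem[Mohammadi et~al.(2024)Mohammadi, Tinati, Tu, Soltanolkotabi, and
Jovanovi\'c]{mohammadi}
H.~Mohammadi, M.~Tinati, S.~Tu, M.~Soltanolkotabi, and M.~R. Jovanovi\'c.
\newblock Stability properties of gradient flow dynamics for the symmetric
low-rank matrix factorization problem.
\newblock arXiv:2411.15972, 2024.

\bibitem[St\"oger and Soltanolkotabi(2021)]{ss}
D.~St\"oger and M.~Soltanolkotabi.
\newblock Small random initialization is akin to spectral learning:
Optimization and generalization guarantees for overparameterized low-rank
matrix reconstruction.
\newblock arXiv:2106.15013, 2021.

\bibitem[St\"oger and Zhu(2024)]{sz}
D.~St\"oger and Y.~Zhu.
\newblock Non-convex matrix sensing: Breaking the quadratic rank barrier in the
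sample complexity.
\newblock arXiv:2408.13276, 2024.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem[Zhuo et~al.(2021)Zhuo, Kwon, Ho, and Caramanis]{zhuo}
J.~Zhuo, J.~Kwon, N.~Ho, and C.~Caramanis.
\newblock On the computational and statistical complexity of over-parameterized
matrix sensing.
\newblock arXiv:2102.02756, 2021. Journal version: \emph{Journal of Machine
Learning Research}, 25(169):1--47, 2024.

\end{thebibliography}

\end{document}
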